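# ALMOST EVERYWHERE ASYMPTOTIC NORMALITY OF NEAREST NEIGHBOR REGRESSION ESTIMATES UNDER $\phi$-MIXING WITHOUT A RATE: THE EXACT BANDWIDTH CONDITION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $(X,Y)$ be a random vector in $R^2$ with $EY^2<\infty$. Suppose that $X$ has distribution $\mu$ and a continuous distribution function (d.f.) $F$, and put $m(x)=E(Y|X=x)$. Given observations $(X_i,Y_i)$ distributed as $(X,Y)$, the smoothed nearest neighbor estimate of Yang (1981) and Stute (1984) is

$$m_n(x_0)=(na_n)^{-1}\sum_{i=1}^nY_iK\Big(\frac{F_n(x_0)-F_n(X_i)}{a_n}\Big),\tag{1.1}$$

where $F_n$ is the empirical d.f. of $X_1,\dots,X_n$ and $a_n\to0$.

For independent observations, Stute proved that $m_n(x_0)$ is asymptotically normal for $\mu$-almost all $x_0$, provided that $K$ is twice continuously differentiable and $na_n^3\to\infty$. Yoshihara (1988) obtained the same conclusion for stationary $*$-mixing and $\phi$-mixing observations, assuming in addition that

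$$E|Y|^{2+\delta}<\infty\quad\text{and}\quad\sum(n+1)^2\phi^{1/4}(n)<\infty.$$

In the $\phi$-mixing case the existence of the limiting variance is a further hypothesis. Mehra, Ramakrishnaiah and Sudhakara Rao (1991) treated strongly mixing observations, and Harel and Puri (1995) nonstationary ones. For kernel density estimates, Bradley (1983) worked under a logarithmic rate of $\rho$-mixing. As far as we know, the published results on (1.1) for mixing observations all require a mixing rate.

Central limit theorems for $\phi$-mixing sums without a rate were proved by Peligrad (1985) and Utev (1990). They normalize by the standard deviation of the sum and leave its order undetermined. For (1.1), determining this order is the main difficulty.

We show that no mixing rate is needed if the bandwidth does not tend to zero too slowly. For every stationary $\phi$-mixing sequence with $F$ continuous and $EY^2<\infty$, and every compactly supported Lipschitz kernel, the estimate (1.1) with Stute's centering and the norming $(na_n)^{1/2}$ is asymptotically normal at $\mu$-almost all points, as soon as

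$$na_n\to\infty\quad\text{and}\quad a_n=O\big(e^{-c\sqrt{\log n}}\big)\ \text{ for some }c>0.\tag{1.2}$$

Nothing is assumed about the joint law of $X_0$ and $X_j$. The limiting variance is explicit, and the dependence enters it only through exact ties among the $X_i$. For kernels with nonzero integral, we also show that the second condition in (1.2) is necessary for such a theorem.

## 2. Main results

Let $\{(X_n,Y_n),\,n=0,\pm1,\dots\}$ be strictly stationary with marginal d.f. $H(x,y)$, and let $\mathcal M_a^b$ be the $\sigma$-algebra generated by the $(X_i,Y_i)$ with $a\le i\le b$. The sequence is called $\phi$-mixing if

$$\phi(n)=\sup\{|P(B|A)-P(B)|:\ A\in\mathcal M_{-\infty}^0,\ P(A)>0,\ B\in\mathcal M_n^\infty\}\to0.\tag{2.1}$$

By a *kernel* we mean a Lipschitz function $K$ on $R$ which vanishes outside $(-1,1)$. By a *bandsequence* we mean a positive sequence, not necessarily monotone, with $a_n\to0$ and $na_n\to\infty$. The centering is

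$$\bar m_n(x_0)=a_n^{-1}\int yK\Big(\frac{F(x_0)-F(x)}{a_n}\Big)H(dx,dy).\tag{2.2}$$

Put $\varepsilon_j=Y_j-m(X_j)$ and

$$\sigma^2(x)=\operatorname{Var}(Y_0|X_0=x)+2\sum_{j=1}^\infty E\big(\varepsilon_0\varepsilon_j1\{X_j=X_0\}\,\big|\,X_0=x\big).\tag{2.3}$$

We use two alternative conditions. The first concerns only the bandsequence, and the second only the observations:

(I) $\displaystyle\liminf_{n\to\infty}\frac{\log(1/a_n)}{\sqrt{\log n}}>0$;

(II) $\displaystyle\sum_{k=0}^\infty\phi^{1/2}(2^k)<\infty$.

**Theorem 1.** *Let $\{(X_n,Y_n)\}$ be a strictly stationary $\phi$-mixing sequence such that $F$ is continuous and $EY_0^2<\infty$. Then there is a set $\mathcal X$ with $\mu(\mathcal X)=1$ on which the series (2.3) converges absolutely and which has the following property. For every $x_0\in\mathcal X$, every kernel $K$ and every bandsequence satisfying* (I),

$$(na_n)^{1/2}\{m_n(x_0)-\bar m_n(x_0)\}\xrightarrow{D}N\Big(0,\ \sigma^2(x_0)\int K^2(t)\,dt\Big).\tag{2.4}$$

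*If* (II) *holds, then (2.4) is true for every bandsequence.*

Here $N(0,0)$ is the unit mass at zero. Condition (I) holds whenever $a_n=O(n^{-\gamma})$ for some $\gamma>0$. Yoshihara's rate implies (II), so Theorem 1 covers all the sequences and bandwidths in his theorems.

If $P(X_j=X_0)=0$ for all $j\ge1$, the variance in (2.4) is the one for independent observations. This is the case for $*$-mixing sequences with finite coefficients. In general the terms due to ties do not vanish. For instance, if at each step the observation is repeated with probability $1/2$ and is otherwise drawn afresh, then $\sigma^2(x)=3\operatorname{Var}(Y_0|X_0=x)$.

**Theorem 2.** *Let $K$ be a kernel with $\int K(t)dt\ne0$, and let $\{a_n\}$ be a bandsequence which does not satisfy* (I). *Then there is a strictly stationary $\phi$-mixing sequence $\{(X_n,Y_n)\}$ with the following properties:*

(i) *the $X_n$ are independent, uniform on $(0,1)$ and independent of $\{Y_n\}$, and $Y_0$ has moments of all orders;*

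(ii) *along a subsequence, $(na_n)^{1/2}|m_n(x_0)-\bar m_n(x_0)|\to\infty$ in probability for every $x_0\in(0,1)$.*

Thus, for such kernels, (I) is necessary and sufficient for (2.4) to hold $\mu$-almost everywhere for all sequences of observations admitted in Theorem 1. We do not claim that (I) is necessary within the smaller class of $*$-mixing sequences.

For the bandwidths which make the bias negligible, (I) is automatic.

**Corollary.** *Let the observations and the set $\mathcal X$ be as in Theorem 1. Let $K$ be a kernel with $\int K(t)dt=1$ and $\int tK(t)dt=0$, and let $na_n\to\infty$ and $na_n^5\to0$. If $x_0\in\mathcal X$ and $m\circ F^{-1}$ is twice continuously differentiable near $F(x_0)$, then*

$$(na_n)^{1/2}\{m_n(x_0)-m(x_0)\}\xrightarrow{D}N\Big(0,\ \sigma^2(x_0)\int K^2(t)\,dt\Big).\tag{2.5}$$

The proof of Theorem 1 rests on two estimates. First, $\phi$-mixing can inflate the variance of a sum of $n$ terms by at most a factor $\exp(o(\sqrt{\log n}))$ (Lemma 3.4). Second, apart from the effect of rare large values, past and future sums can be appreciably correlated in only a small proportion of disjoint windows on the $x$-axis (Lemma 4.1). The second estimate gains a power of $a_n$, which under (I) outweighs the loss in the first.

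## 3. Auxiliary results

The variables $U_i=F(X_i)$ are uniform, and $X_i=F^{-1}(U_i)$ a.s. Replacing $X_i$ by $U_i$ and $x_0$ by $F(x_0)$ leaves (2.1), (2.2) and, almost surely, (1.1) unchanged. It replaces $m$ and $\sigma^2$ by $m\circ F^{-1}$ and $\sigma^2\circ F^{-1}$. Since $F^{-1}(F(x_0))=x_0$ for $\mu$-almost all $x_0$, we admit only such points to $\mathcal X$. Hence we may *assume from now on that $X_0$ is uniform on $(0,1)$*.

In this section and the next, the observations satisfy the hypotheses of Theorem 1. Write $Z_i=(X_i,Y_i)$. For a Borel function $g$, put $\|g\|_p=\|g(Z_0)\|_p$, $\bar g=g-Eg(Z_0)$, and

$$S_n(g)=\sum_{i=1}^n\bar g(Z_i),\qquad S_n^-(g)=\sum_{i=1-n}^0\bar g(Z_i),$$

$$V_k(g)=2^{-k}ES_{2^k}(g)^2,\qquad \Gamma_k(f,g)=2^{-k}E\{S^-_{2^k}(f)S_{2^k}(g)\}.$$

By stationarity,

$$V_{k+1}(g)=V_k(g)+\Gamma_k(g,g).\tag{3.1}$$

Fix an integer $r\ge1$ with $\phi(r)\le1/128$. The letter $c$ denotes positive constants whose value may change from line to line. In this section they depend only on $r$.

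**Lemma 3.1.** *If $\xi$ is $\mathcal M_{-\infty}^0$-measurable and $\eta$ is $\mathcal M_q^\infty$-measurable, then*

$$|\operatorname{Cov}(\xi,\eta)|\le2\phi^{1/2}(q)\|\xi\|_2\|\eta\|_2 .$$

(See Billingsley (1968), Section 20, Lemma 1.)

If $\|g\|_2\le1$, the sum of the first $\min(q,2^k)$ terms of $S_{2^k}(g)$ has $L^2$ norm at most $q$. Separating these terms and applying Lemma 3.1 to the rest, we get

$$|\Gamma_k(g,g)|\le2\phi^{1/2}(q)V_k(g)+3q2^{-k/2}V_k(g)^{1/2}\qquad(q\ge1).\tag{3.2}$$

The next lemma is a conditional form of Peligrad's (1985) extension of the Hoffmann-Jørgensen inequality, and the proof follows her method. What matters here is that $\tau$ is computed *without* conditioning.

**Lemma 3.2.** *Let $\zeta_j=f_j(Z_j)$, $1\le j\le n$, be integrable. Put*

$$T_j=\sum_{i\le j}\zeta_i,\qquad\zeta^*=\max_j|\zeta_j|,\qquad\tau=\max_{0\le j<n}E|T_n-T_j|.$$

*Then for $1\le p\le4$ and every $A\in\mathcal M_{-\infty}^0$ with $P(A)>0$,*

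$$E(|T_n|^p\,|A)\le c\{\tau^p+E(\zeta^{*p}|A)\}.$$

**Proof.** Let $Q=P(\cdot|A)$. We may suppose that $E_Q\zeta^{*p}<\infty$. Put $M=\max_j|T_j|$, $W=128\tau+r\zeta^*$ and $R_j=\sum_{j+r\le i\le n}\zeta_i$. For $x>0$, let $\nu_x$ be the first $j$ with $|T_j|>x$, and let

$$E_x=\bigcup_j\{\nu_x=j,\ |R_j|>128\tau\}.$$

We have $A\cap\{\nu_x=j\}\in\mathcal M_{-\infty}^j$ and $P(|R_j|>128\tau)\le1/128$. So (2.1) gives $Q(E_x)\le Q(M>x)/64$.

On $\{\nu_x=j\}\setminus E_x$, both $|T_n-T_{j-1}|$ and $|T_n-T_j|$ are at most $W$, whence $x-W<|T_n|\le x+W$. Using this at the levels $x$ and $2x$, we see that $2W>x$ on $\{M>2x\}\setminus(E_x\cup E_{2x})$. Therefore

$$Q(M>2x)\le Q(2W>x)+\tfrac1{32}Q(M>x).$$

Integration against $px^{p-1}dx$ yields $(2^{-p}-\frac1{32})E_QM^p\le2^pE_QW^p$. $\square$

We record three special cases. For bounded $g$,

$$\|S_n(g)\|_4\le c\Big\{\max_{j\le n}\|S_j(g)\|_2+\|g\|_\infty\Big\}.\tag{3.3}$$

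For $f\ge0$ and $1\le p\le4$,

$$\Big\|\sum_{j=1}^nf(Z_j)\Big\|_p\le c\{n\|f\|_1+n^{1/p}\|f\|_p\}.\tag{3.4}$$

For a Borel set $D$, $q\ge1$ and $A$ as in the lemma,

$$\sum_{j=q}^nP(Z_j\in D|A)\le c\{nP(Z_0\in D)+\phi(q)\}.\tag{3.5}$$

For (3.5), note that the conditional probability of at least one visit to $D$ at the times $q,\dots,n$ is at most $nP(Z_0\in D)+\phi(q)$.

We now allow the summands to have coefficients which depend on the past. We write $|x|$ for the Euclidean norm.

**Lemma 3.3.** *Let $1\le q\le n$. For $x\in R^d$ and $q\le j\le n$, let $\zeta_j(x)=\sum_{l=1}^dx_l\bar f_{l,j}(Z_j)$, where $\|f_{l,j}\|_2<\infty$. Suppose that for all $x$*

$$\max_{q\le i\le n}\Big\|\sum_{j=i}^n\zeta_j(x)\Big\|_2\le\tau|x|,\qquad\max_j|\zeta_j(x)|\le\sum_\nu W_\nu(x)M_\nu\quad\text{a.s.},$$

*where the $W_\nu$ are finitely many seminorms on $R^d$ and the $M_\nu$ are nonnegative square integrable random variables. Then every square integrable $\mathcal M_{-\infty}^0$-measurable vector $w$ satisfies*

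$$\Big|E\sum_{j=q}^n\zeta_j(w)\Big|\le c\,\phi^{1/2}(q)\Big\{\tau(E|w|^2)^{1/2}+\sum_\nu\|W_\nu(w)\|_2\|M_\nu\|_2\Big\}.$$

**Proof.** Both sides are continuous in $w\in L^2$, so we may assume that $w$ takes finitely many values. Let $x$ be a value of positive probability, and put $Q=P(\cdot|w=x)$ and $T=\sum_j\zeta_j(x)$.

On $\mathcal M_q^\infty$, the positive and negative parts of $Q-P$ have mass at most $\phi(q)$ and are dominated by $Q$ and $P$ respectively. Since $ET=0$, the Schwarz inequality and Lemma 3.2 give

$$|E_QT|\le\phi^{1/2}(q)\{(E_QT^2)^{1/2}+\|T\|_2\}\le c\,\phi^{1/2}(q)\Big\{\tau|x|+\sum_\nu W_\nu(x)(E_QM_\nu^2)^{1/2}\Big\}.$$

Multiply by $P(w=x)$, sum over $x$, and use the Schwarz inequality again. $\square$

Define

$$h(n)=\sup\{j^{-1}ES_j(g)^2:\ 1\le j\le n,\ \|g\|_2\le1\}.$$

This function is nondecreasing, and $1\le h(n)\le n$. The order of magnitude in the next lemma is suggested by the Ibragimov–Solev criterion for absolute regularity of Gaussian sequences (see Ibragimov and Rozanov (1978), Chapter IV).

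**Lemma 3.4.** $\log h(n)=o(\sqrt{\log n})$.

**Proof.** Let $\|g\|_2\le1$, and let $J$ be an integer with $J^2\ge15r$. We omit $g$ from the notation and put

$$v_k=\max(J^4,V_0,\dots,V_k),\qquad s_k=(2^kv_k)^{1/2}\qquad(0\le k\le J).$$

By (3.1) and (3.2) with $q=r$, we have $v_k\le v_{k+1}\le\frac75v_k$. Hence

$$2^{1/2}\le s_{k+1}/s_k\le2^{3/4},\qquad\|S_j\|_2\le4s_k\quad(j\le2^k),\tag{3.6}$$

where the last bound comes from the binary expansion of $j$. The variables $\xi_k=S^-_{2^k}/s_k$ and $\eta_k=S_{2^k}/s_k$ have $L^2$ norm at most 1.

We first show that the $\eta_k$ are almost orthogonal. Let $k\le i\le l$. Split $S_{2^i}$ into $2^{i-k}$ blocks of length $2^k$, and shift each block back to the origin. Such a shift changes $S_{2^l}$ by a variable of norm at most $8s_i$. By stationarity,

$$|ES_{2^k}S_{2^l}-2^{k-i}ES_{2^i}S_{2^l}|\le8s_ks_i.$$

Taking $i=\lfloor(k+l)/2\rfloor$ and using (3.6), we obtain

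$$|E\eta_k\eta_l|\le2^{k-i}s_i/s_k+8s_i/s_l\le c\,2^{-(l-k)/8}.$$

Consequently

$$\Big\|\sum_kx_k\eta_k\Big\|_2\le c|x|\quad\text{for every vector }x.\tag{3.7}$$

Let $\mathcal R=\{k<J:V_{k+1}>v_k\}$. If $k\notin\mathcal R$, then $v_{k+1}=v_k$. If $k\in\mathcal R$, then by (3.1)

$$\log(v_{k+1}/v_k)\le(V_{k+1}-V_k)/v_k=E\xi_k\eta_k .$$

Thus

$$\log v_J\le4\log J+E\sum_{k\in\mathcal R}\xi_k\eta_k.\tag{3.8}$$

For $x=(x_k)_{k\in\mathcal R}$, write

$$\sum_{k\in\mathcal R}x_k\eta_k=\sum_{j=1}^{2^J}\zeta_j(x),\qquad\zeta_j(x)=\bar g(Z_j)\sum_{k\in\mathcal R,\ 2^k\ge j}x_k/s_k .$$

If $2^{i-1}<j\le2^i$, the $j$th partial sum equals

$$\sum_{k<i}x_k\eta_k+S_j\sum_{k\ge i}x_k/s_k,$$

and its norm is at most $c|x|$ by (3.6) and (3.7). Moreover $\max_j|\zeta_j(x)|\le\sum_k|x_k|M_k$, where

$$M_k=s_k^{-1}\max_{1\le j\le2^k}|\bar g(Z_j)|,\qquad\|M_k\|_2\le J^{-2}.$$

Take $w=(\xi_k)_{k\in\mathcal R}$, so that $E|w|^2\le J$. The terms with $j<J$ contribute at most $J\sum_ks_k^{-1}\le4/J$ to the expectation in (3.8). Applying Lemma 3.3 with $q=J$ to the other terms, we find

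$$\log v_J\le4\log J+c+c\{J\phi(J)\}^{1/2}.$$

This bound does not depend on $g$ and is $o(\sqrt J)$. By (3.6), $ES_j^2\le32jv_J$ for all $j\le2^J$, and the lemma follows. $\square$

The next lemma controls large values. It is the reason why two moments of $Y$ suffice.

**Lemma 3.5.** *If $\|g\|_2\le1$ and $|g_k|\le|g|1\{g^2>2^k\}$ for all $k\ge0$, then $\sum_{k\ge0}|\Gamma_k(g_k,g_k)|\le c$.*

**Proof.** In $\Gamma_k$ the lag $j$ occurs at most $j$ times, so

$$|\Gamma_k(g_k,g_k)|\le2^k\|g_k\|_1^2+2^{-k}\sum_{1\le j<2^{k+1}}jE|g_k(Z_0)g_k(Z_j)|.\tag{3.9}$$

If $G$ and $G'$ are independent copies of $|g(Z_0)|$, then

$$\sum_k2^k\|g_k\|_1^2\le2E\{GG'\min(G^2,G'^2)\}\le2E(G^2G'^2)\le2 .$$

For $s\ge0$ put

$$A_s=\{2^{s-1}<|g|\le2^s\},\qquad p_s=P(Z_0\in A_s),\qquad n_s=2\cdot4^s.$$

Then $\sum_s4^sp_s\le4$. In the last term of (3.9), both values of $g^2$ exceed $j/2$ whenever the product is nonzero. Also $\sum_{k:2^{k+1}>j}j2^{-k}\le4$. Hence the sum of these terms over $k$ is at most

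$$4\sum_{0\le s\le t}2^{s+t}\sum_{|j|\le n_s}P(Z_0\in A_t,\,Z_j\in A_s).\tag{3.10}$$

Fix $s\le t$. Let $N'$ count the visits to $A_s$ at the times $1-n_s,\dots,2n_s$, and let $N''$ count the visits to $A_t$ at the times $1,\dots,n_s$. Both $n_sp_s$ and $n_sp_t$ are at most 8. So by stationarity and (3.4), the inner sum in (3.10) is at most

$$n_s^{-1}EN'N''\le n_s^{-1}\|N'\|_4\|N''\|_{4/3}\le c\,p_s^{1/4}p_t^{3/4}.$$

Finally,

$$2^{s+t}p_s^{1/4}p_t^{3/4}\le2^{(s-t)/2}(4^sp_s+4^tp_t),$$

and the sum of the right side over $s\le t$ is bounded by an absolute constant. $\square$

**Lemma 3.6.** *For square integrable $f$ and $g$,*

$$\sum_{j=-\infty}^\infty E\big(|f(Z_0)g(Z_j)|1\{X_j=X_0\}\big)\le c\|f\|_2\|g\|_2 .$$

**Proof.** By considering $|f|/\|f\|_2+|g|/\|g\|_2$, we reduce to the case $f=g\ge0$. Partition $(0,1)$ into intervals $I$ of length at most $\delta$, and put $f_I(x,y)=f(x,y)1_I(x)$. Then $\|f_I\|_1^2\le\delta\|f_I\|_2^2$, so (3.4) gives

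$$\sum_{|j|<n}(n-|j|)E\big(f(Z_0)f(Z_j)1\{X_j=X_0\}\big)\le\sum_IE\Big(\sum_{j=1}^nf_I(Z_j)\Big)^2\le c(n^2\delta+n)\|f\|_2^2 .$$

Let $\delta\to0$, divide by $n$, and let $n\to\infty$. $\square$

## 4. Lemmas

From here on, $c$ may also depend on the sequence $\phi$ and on $K$. For an interval $I$, let $\mathcal G(I)$ be the set of functions $g(x,y)$ which vanish for $x\notin I$ and satisfy $\|g\|_2\le1$. For integers $p\ge1$ and $0\le l<2^p$, put

$$I_{p,l}=\big((l-1)2^{-p},(l+2)2^{-p}\big),\qquad I_p(x)=I_{p,\lfloor2^px\rfloor}.$$

Further, put

$$\gamma_{p,k}(I)=\sup\big\{|\Gamma_k(f,g)|:\ f,g\in\mathcal G(I),\ \min(\|f\|_\infty,\|g\|_\infty)\le2^{p/8+k/2}\big\}.$$

Adding covariances over disjoint windows is a familiar device for bounding the integrated variance of density estimates (see Rio (2017), Chapter 1). Combined with Lemma 3.3, it saves a power of the number of windows.

**Lemma 4.1.** *For almost all $x_0\in(0,1)$,*

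$$\lim_{p\to\infty}\sum_{0\le k\le bp^2}\gamma_{p,k}(I_p(x_0))=0\quad\text{for every positive integer }b.\tag{4.1}$$

**Proof.** Fix $p$ and $k$, and write $n=2^k$, $h=h(n)$, $\lambda=2^{p/8}$. For each $l$, choose a pair $f_l,g_l$ admitted in the definition of $\gamma_{p,k}(I_{p,l})$. Changing signs, we may suppose that $\Gamma_k(f_l,g_l)\ge0$.

Divide the indices $l$ into six classes, according to the residue of $l$ modulo 3 and to whether or not $\|g_l\|_\infty\le\lambda\sqrt n$. Consider one class, with $d\le2^p$ members. Its intervals are disjoint, so $G_x=\sum_lx_lg_l$ satisfies $\|G_x\|_2\le|x|$.

We apply Lemma 3.3 with $q=1$, $\zeta_j(x)=\bar G_x(Z_j)$ and $w_l=S_n^-(f_l)$. Then

$$E\sum_{j=1}^n\zeta_j(w)=n\sum_l\Gamma_k(f_l,g_l),\qquad E|w|^2\le dnh,\qquad|\zeta_j(x)|\le|G_x(Z_j)|+|x|,$$

and we may take $\tau=(nh)^{1/2}$.

Suppose first that the $g_l$ of the class are bounded by $\lambda\sqrt n$. Then $|\zeta_j(x)|\le2\lambda\sqrt n\,|x|$, and the lemma gives

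$$\sum_l\Gamma_k(f_l,g_l)\le c\lambda d^{1/2}h.$$

Otherwise the $f_l$ are bounded by $\lambda\sqrt n$. Then (3.3) gives $\|w_l\|_4\le c\lambda(nh)^{1/2}$, and hence

$$\big\|\max_l|w_l|\big\|_2\le c\lambda d^{1/4}(nh)^{1/2}.$$

Also $|\zeta_j(x)|\le M\max_l|x_l|+|x|$, where $M=\max_{j\le n}\sum_l|g_l(Z_j)|$. By disjointness, $\|M\|_2\le(nd)^{1/2}$. So the lemma gives

$$\sum_l\Gamma_k(f_l,g_l)\le c\lambda d^{3/4}h.$$

Adding the six classes and taking the supremum over the $f_l,g_l$, we obtain

$$\int_0^1\gamma_{p,k}(I_p(x))\,dx\le c\,2^{-p/8}h(2^k).$$

By Lemma 3.4, $h(2^{bp^2})=e^{o(p)}$ for each fixed $b$. Thus $\sum_p\sum_{k\le bp^2}\gamma_{p,k}(I_p(x))$ is integrable over $(0,1)$, and (4.1) follows. $\square$

We can now define $\mathcal X$. For positive integers $L$, let

$$\varepsilon^L(x,y)=y1\{|y|\le L\}-E(Y_01\{|Y_0|\le L\}|X_0=x),\qquad\varepsilon_j^L=\varepsilon^L(Z_j).$$

Put

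$$\kappa_j^L(x)=E(\varepsilon_0^L\varepsilon_j^L1\{X_j=X_0\}|X_0=x),\qquad\sigma_L^2=\kappa_0^L+2\sum_{j\ge1}\kappa_j^L,$$

$$\rho_L(x)=E((\varepsilon_0-\varepsilon_0^L)^2|X_0=x),\qquad\pi_{j,i}(x)=P(0<|X_j-X_0|<1/i\,|X_0=x).$$

By Lemma 3.6, the series for $\sigma^2$ and $\sigma_L^2$ converge absolutely almost everywhere. Since $\|\varepsilon_0-\varepsilon_0^L\|_2\to0$, we have $\rho_L\to0$ in $L^1(0,1)$, and the same lemma shows that $\sigma_L^2\to\sigma^2$ in $L^1(0,1)$. Choose a sequence $\mathcal L$ of values of $L$ along which both convergences hold almost everywhere.

Let $\mathcal X$ consist of the points $x_0\in(0,1)$ which satisfy the following:

(a) relation (4.1) holds;

(b) the series for $\sigma^2(x_0)$ and all $\sigma_L^2(x_0)$ converge absolutely, and $\rho_L(x_0)\to0$ and $\sigma_L^2(x_0)\to\sigma^2(x_0)$ along $\mathcal L$;

(c) $\lim_{i\to\infty}\pi_{j,i}(x_0)=0$ for every $j$;

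(d) $x_0$ is a Lebesgue point of $m$, of $m^2$, and of all the functions $\rho_L$, $\kappa_j^L$, $\pi_{j,i}$.

This set has measure one and depends neither on $K$ nor on $\{a_n\}$.

For the rest of the section we fix $x_0\in\mathcal X$, a kernel and a bandsequence, and we assume (I) or (II). We take $n$ so large that $D_n=[x_0-2a_n,x_0+2a_n]$ lies in $(0,1)$. Write

$$N=na_n,\qquad t_i=(x_0-X_i)/a_n.$$

Define the integer $p_n$ by $2^{-p_n-1}<4a_n\le2^{-p_n}$, and put $k_n=\lceil7p_n/8\rceil$. Then

$$D_n\subset I_{p_n}(x_0),\qquad k_n\to\infty,\qquad2^{k_n}a_n\to0,\qquad2^{k_n}=o(n).\tag{4.2}$$

**Lemma 4.2.** (i) *For all sufficiently large $n$, all $j\le n$ and all $g$ vanishing for $x\notin D_n$,*

$$ES_j(g)^2\le cj\|g\|_2^2.$$

(ii) *If $g_n$ vanishes for $x\notin D_n$ and $\|g_n\|_\infty=O(a_n^{-1/2})$, then*

$$\sum_{k_n\le k\le\log_2n}|\Gamma_k(g_n,g_n)|\to0 .$$

**Proof.** For (i) it suffices, by the binary expansion of $j$, to show that $V_k(g)\le c$ for $g\in\mathcal G(D_n)$ and $2^k\le n$. In (ii) the norms $\|g_n\|_2$ are bounded, so we may suppose that $g_n\in\mathcal G(D_n)$.

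Assume (I), and write $p=p_n$. There is an integer $b$ such that $\log_2n\le bp^2$ for all large $n$. For $g\in\mathcal G(D_n)$, put

$$g_k''=g1\{|g|>2^{p/8+k/2}\},\qquad g_k'=g-g_k''.$$

Then $\Gamma_k(g,g)=\Gamma_k(g_k',g)+\Gamma_k(g_k'',g_k')+\Gamma_k(g_k'',g_k'')$, so

$$|\Gamma_k(g,g)|\le2\gamma_{p,k}(I_p(x_0))+|\Gamma_k(g_k'',g_k'')|.$$

Now (i) follows from (3.1), (4.1) and Lemma 3.5. For $k\ge k_n$, the truncation level is at least $2^{9p/16}$, whereas $\|g_n\|_\infty=O(2^{p/2})$. So for $g=g_n$ and large $n$ the last term vanishes, and (ii) follows from (4.1).

Assume (II), and let $\|g\|_2\le1$. Taking $q=2^{\lfloor k/4\rfloor}$ in (3.2), we get $|\Gamma_k(g,g)|\le\delta_k(1+V_k(g))$, where $\{\delta_k\}$ is summable and does not depend on $g$. By (3.1),

$$1+V_k(g)\le2\prod_i(1+\delta_i).$$

This gives (i). It also gives $|\Gamma_k(g,g)|\le c\delta_k$, and hence (ii). $\square$

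In the next three lemmas $L$ is fixed, $c_L$ denotes constants which may also depend on $L$, and

$$g_n(x,y)=a_n^{-1/2}\varepsilon^L(x,y)K\Big(\frac{x_0-x}{a_n}\Big),\qquad s_L^2=\sigma_L^2(x_0)\int K^2(t)\,dt .$$

Note that $Eg_n(Z_0)=0$, $\|g_n\|_2\le c_L$ and $\|g_n\|_\infty\le c_La_n^{-1/2}$.

**Lemma 4.3.** *$V_k(g_n)\to s_L^2$ uniformly for $k_n\le k\le\log_2n$.*

**Proof.** By (3.1) and Lemma 4.2(ii), it is enough to treat

$$V_{k_n}(g_n)=\sum_{|j|<2^{k_n}}(1-|j|2^{-k_n})Eg_n(Z_0)g_n(Z_j).$$

Fix $j\ge0$. By (d), the part of the expectation on $\{X_j=X_0\}$ is

$$a_n^{-1}\int\kappa_j^L(x)K^2\Big(\frac{x_0-x}{a_n}\Big)dx\longrightarrow\kappa_j^L(x_0)\int K^2(t)\,dt.$$

When $2a_n<1/i$, the part on $\{X_j\ne X_0\}$ is bounded in absolute value by

$$c_La_n^{-1}\int_{|x-x_0|<a_n}\pi_{j,i}(x)\,dx\longrightarrow2c_L\pi_{j,i}(x_0).$$

Since $i$ is arbitrary, this part tends to zero by (c).

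For the large lags, (3.5) with $A=\{|X_0-x_0|<a_n\}$ gives

$$\sum_{q\le j<2^{k_n}}|Eg_n(Z_0)g_n(Z_j)|\le c_L\{2^{k_n}a_n+\phi(q)\}.$$

Let $n\to\infty$, using (4.2), and then let $q\to\infty$. $\square$

**Lemma 4.4.** $n^{-1/2}S_n(g_n)\xrightarrow{D}N(0,s_L^2)$.

**Proof.** We use Bernstein's blocks. Fix an integer $B\ge2$, define $k$ by $2^k\le n/B<2^{k+1}$, and put $\ell=\lfloor n2^{-k}\rfloor$ and $q=\lfloor n^{1/2}\rfloor$. Then $\ell<2B$ and $1-1/B\le\ell2^k/n\le1$, and $k\ge k_n$ for large $n$. Let

$$\beta_j=n^{-1/2}\sum_{(j-1)2^k<i\le j2^k-q}g_n(Z_i)\qquad(j=1,\dots,\ell).$$

Lemma 4.2(i), Lemma 4.3 and (3.3) give

$$\Big\|n^{-1/2}S_n(g_n)-\sum_j\beta_j\Big\|_2\le c_LB^{-1/2}+o(1),$$

$$|\ell E\beta_1^2-s_L^2|\le s_L^2/B+o(1),\qquad\|\beta_1\|_4\le c_L(B^{-1/2}+N^{-1/2}).$$

Fix a real $\theta$. By Lemma 3.1,

$$\Big|E\exp\Big(i\theta\sum_j\beta_j\Big)-(Ee^{i\theta\beta_1})^\ell\Big|\le cB\phi^{1/2}(q)\to0 .$$

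By Taylor's formula,

$$|Ee^{i\theta\beta_1}-\exp(-\theta^2E\beta_1^2/2)|\le c|\theta|^3E|\beta_1|^3.$$

Together these estimates show that

$$\limsup_n\big|E\exp(i\theta n^{-1/2}S_n(g_n))-\exp(-\theta^2s_L^2/2)\big|=O(B^{-1/2}).$$

Let $B\to\infty$. $\square$

The last lemma will allow us to replace $F$ by $F_n$. For $\psi=1$ and $\psi=\varepsilon^L$, define

$$W_n^\psi(t)=N^{-1/2}\sum_{i=1}^n\big[\psi(Z_i)1\{-2\le t_i<t\}-E(\psi(Z_i)1\{-2\le t_i<t\})\big]\qquad(|t|\le2).$$

Let $\omega_n^\psi(\delta)=\sup_{|t-s|\le\delta}|W_n^\psi(t)-W_n^\psi(s)|$.

**Lemma 4.5.** *For large $n$ and $0<\delta\le4$,*

$$\|\omega_n^\psi(\delta)\|_4\le c\|\psi\|_\infty(\delta^{1/4}+N^{-1/4}).$$

**Proof.** By Lemma 4.2(i) and (3.3),

$$\|W_n^\psi(t)-W_n^\psi(s)\|_4\le c\|\psi\|_\infty(|t-s|^{1/2}+N^{-1/2}).$$

Divide $[-2,2]$ into $2^j$ equal cells, and let $\Delta_j^\psi$ be the largest absolute increment of $W_n^\psi$ between the endpoints of a cell. Define $j_1$ by $N\le2^{j_1}<2N$. Adding fourth moments over the cells, we get

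$$\|\Delta_j^\psi\|_4\le c\|\psi\|_\infty2^{-j/4}\qquad(j\le j_1).$$

The expected number of the $t_i$ in a cell of level $j_1$ is at most 4. So the oscillation of $W_n^\psi$ within any such cell is at most $\|\psi\|_\infty(\Delta_{j_1}^1+8N^{-1/2})$.

Let $j_0$ be the largest $j\le j_1$ with $4\cdot2^{-j}\ge\delta$. Dyadic chaining gives

$$\omega_n^\psi(\delta)\le2\sum_{j=j_0}^{j_1}\Delta_j^\psi+2\|\psi\|_\infty(\Delta_{j_1}^1+8N^{-1/2}),$$

and the assertion follows. $\square$

## 5. Proofs

**Proof of Theorem 1.** We keep the notation of Section 4 and put

$$G_n(t)=a_n^{-1}\{F_n(x_0)-F_n(x_0-a_nt)\}.$$

Then $m_n(x_0)=N^{-1}\sum_iY_iK(G_n(t_i))$. Moreover, for $s<t$,

$$G_n(t)-G_n(s)=N^{-1}\#\{i\le n:s\le t_i<t\}.\tag{5.1}$$

Since $G_n(0)=0$, it follows that $G_n(t)-t=N^{-1/2}\{W_n^1(t)-W_n^1(0)\}$ for $|t|\le2$. So Lemma 4.5 gives

$$d_n:=\sup_{|t|\le2}|G_n(t)-t|=O_P(N^{-1/2}).\tag{5.2}$$

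We may therefore restrict attention to the event $\{d_n<1/2\}$. As $G_n$ is nondecreasing, on this event $K(G_n(t_i))=K(t_i)=0$ unless $-2\le t_i<2$.

Let $L\in\mathcal L$ and $z_i=Y_i-m(x_0)-\varepsilon_i^L$. Since $E(\varepsilon_0^L|X_0)=0$, we have

$$N^{1/2}\{m_n(x_0)-\bar m_n(x_0)\}=n^{-1/2}S_n(g_n)+R_1+R_2+R_3+R_4,\tag{5.3}$$

where

$$\begin{aligned}
R_1&=N^{-1/2}\sum_i\{z_iK(t_i)-Ez_iK(t_i)\},\\
R_2&=N^{-1/2}\sum_iz_i\{K(G_n(t_i))-K(t_i)\},\\
R_3&=N^{-1/2}\sum_i\varepsilon_i^L\{K(G_n(t_i))-K(t_i)\},\\
R_4&=m(x_0)N^{1/2}\Big\{N^{-1}\sum_iK(G_n(t_i))-\int K(t)\,dt\Big\}.
\end{aligned}$$

*The terms $R_1$ and $R_2$.* We have $E(z_0^2|X_0=x)=(m(x)-m(x_0))^2+\rho_L(x)$. So by (d),

$$a_n^{-1}E(z_0^21\{|t_0|\le2\})\to4\rho_L(x_0).\tag{5.4}$$

Hence $\limsup_nER_1^2\le c\rho_L(x_0)$ by Lemma 4.2(i). Since $K$ is Lipschitz,

$$|R_2|\le cN^{1/2}d_n\cdot N^{-1}\sum_i|z_i|1\{|t_i|\le2\}.$$

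By (5.4) and the Schwarz inequality, the expectation of the last factor has upper limit at most $4\rho_L(x_0)^{1/2}$. The factor $N^{1/2}d_n$ is bounded in probability and does not depend on $L$. So by (b),

$$\lim_{L\in\mathcal L}\limsup_nP(|R_1|+|R_2|>\eta)=0\quad\text{for every }\eta>0.\tag{5.5}$$

*The term $R_3$.* Since $K(t)=-\int_{-1}^1K'(s)1\{t<s\}ds$,

$$R_3=-\int_{-1}^1K'(s)\,N^{-1/2}\sum_{i:-2\le t_i<2}\varepsilon_i^L\big[1\{G_n(t_i)<s\}-1\{t_i<s\}\big]ds.$$

Let $0<\delta<1/2$, and suppose that $d_n<\delta$. For each $|s|\le1$ there is an $s'$ with $|s'-s|\le\delta$ such that, for the indices in the sum, $G_n(t_i)<s$ is equivalent to $t_i<s'$. For $\psi=\varepsilon^L$ the expectations in the definition of $W_n^\psi$ vanish. So the normalized sum equals $W_n^\psi(s')-W_n^\psi(s)$, and

$$|R_3|\le c\,\omega_n^\psi(\delta).$$

As $\delta$ is arbitrary, (5.2) and Lemma 4.5 show that $R_3\to0$ in probability for each $L$.

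*The term $R_4$.* Group together equal values of $t_i$. By (5.1), $N^{-1}\sum_iK(G_n(t_i))$ is then a left Riemann sum for $K$ on the interval $[G_n(-2),G_n(2)]$. This interval contains $[-1,1]$ and has length at most 5. The mesh of the sum is the largest jump of $G_n$ on $[-2,2)$, which is at most

$$N^{-1/2}\omega_n^1(1/N)=O_P(N^{-3/4}).$$

Hence $R_4=O_P(N^{-1/4})$.

Finally, $s_L^2\to\sigma^2(x_0)\int K^2$ along $\mathcal L$. In (5.3), let first $n\to\infty$ and then $L\to\infty$ along $\mathcal L$. Lemma 4.4 and (5.5) now yield (2.4). $\square$

For Theorem 2 we need an example which shows that Lemma 3.4 cannot be improved. It is an autoregression with a bounded positive feedback on every dyadic time scale. Its mixing property comes from the square summability of the variations of the drift, a condition known from the work of Johansson and Öberg (2003) on $g$-measures.

**Lemma 5.1.** *Let $b_k\ge0$ and $\sum_{k\ge1}b_k^2\le1$. There is a strictly stationary $\phi$-mixing sequence $\{Y_t\}$, with mean zero and moments of all orders, such that*

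$$E\Big(\sum_{t=1}^nY_t\Big)^2\ge\frac n4\exp\Big(e^{-5}\sum_{k=1}^Jb_k\Big)\qquad(J\ge1,\ n\ge2^{J+2}).\tag{5.6}$$

**Proof.** *Construction.* Given a real sequence $y=\{y_t\}$, put $v_t^{(1)}=y_t$ and define recursively

$$\xi_k(t)=2^{-k/2}\sum_{s=t-2^k}^{t-1}v_s^{(k)},\qquad\theta_k(t)=b_k2^{-k/2}\tanh\xi_k(t),\qquad v_t^{(k+1)}=v_t^{(k)}-\theta_k(t).$$

By induction, $\theta_k(t)$ is a continuous odd function of the $2^{k+1}-2$ coordinates preceding $y_t$. So $\theta(t)=\sum_k\theta_k(t)$ is odd and continuous in the product topology. By the Schwarz inequality, $|\theta(t)|\le1$.

Start from the zero past and run the recursion

$$Y_t=\theta(t)+e_t\tag{5.7}$$

with independent standard normal $e_t$. The Cesàro averages of the shifted laws are tight on $R^{\mathbb Z}$, and any weak limit point is stationary and symmetric. We take such a limit as the law of $\{Y_t\}$. By continuity of $\theta$, under this law $e_t=Y_t-\theta(t)$ is standard normal and independent of $\{Y_s,\,s<t\}$ for every $t$. In particular $Y_0$ has all moments and mean zero, and

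$$v_t^{(k)}=e_t+\sum_{j\ge k}\theta_j(t).\tag{5.8}$$

*Mixing.* Consider two pasts $\{y_s,\,s\le0\}$ whose last $M$ coordinates agree. Along a common continuation, the two values of $\theta_k(t)$ can differ only if $2^{k+1}>M+t$. By the chain rule, the relative entropy of the two laws of $\{Y_t,\,t\ge1\}$ generated by (5.7) is therefore at most

$$2\sum_{i>M}\Big(\sum_{k:2^{k+1}>i}b_k2^{-k/2}\Big)^2\le c\sum_{i>M}i^{-1/2}\sum_{k:2^{k+1}>i}b_k^22^{-k/2}\le c\sum_{k:2^{k+1}>M}b_k^2 .$$

By Pinsker's inequality, the total variation distance of these laws is at most a number $\delta_M$ which does not depend on the pasts and tends to 0.

Now take two arbitrary pasts. Since $|\theta|\le1$, the two continuations can be coupled so that at each step they take the same value with conditional probability at least $\eta=P(|e_0|>1)$. Run this coupling in consecutive blocks of length $M$ until the values agree throughout a block. From then on, use a maximal coupling of the entire futures. This gives

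$$\phi(jM+1)\le(1-\eta^M)^j+\delta_M .$$

Letting $j\to\infty$ and then $M\to\infty$, we see that $\phi(n)\to0$.

*Variance.* Keep $\{Y_s,\,s\le0\}$ fixed and replace $e_t$ by $e_t+u$ for all $t\ge1$. Let $D_t^{(k)}$ be the derivative of $v_t^{(k)}$ with respect to $u$. It vanishes for $t\le0$. For $t\ge1$, (5.8) gives

$$D_t^{(k)}=1+\sum_{j\ge k}b_j\operatorname{sech}^2\xi_j(t)\;2^{-j}\sum_{s=t-2^j}^{t-1}D_s^{(j)} .$$

Induction on $t$ justifies the termwise differentiation. It also shows that $1\le D_t^{(k+1)}\le D_t^{(k)}\le C_t$, where the constant $C_t$ depends only on $t$. Hence

$$D_t^{(k)}\ge D_t^{(k+1)}+b_k\operatorname{sech}^2\xi_k(t)\;2^{-k}\sum_{s=t-2^k}^{t-1}D_s^{(k+1)} .\tag{5.9}$$

From now on take $u=0$. By (5.8), $\xi_k(t)$ differs from a standard normal variable by at most $2^{k/2}\sum_{j\ge k}b_j2^{-j/2}\le\sqrt2$. So

$$E\log\operatorname{sech}^2\xi_k(t)\ge-2E|\xi_k(t)|\ge-5 .$$

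We claim that for $k=J+1,J,\dots,1$,

$$E\log D_t^{(k)}\ge\ell_k:=\sum_{j=k}^J\log(1+e^{-5}b_j)\qquad(t>2^{J+1}-2^k).\tag{5.10}$$

This is clear for $k=J+1$. Suppose it holds for $k+1$, and let $t>2^{J+1}-2^k$. The case $b_k=0$ is trivial, so let $b_k>0$. All indices $s$ in (5.9) exceed $2^{J+1}-2^{k+1}$. By the concavity of the logarithm, the two terms on the right of (5.9) therefore have expected logarithms at least $\ell_{k+1}$ and $\log b_k-5+\ell_{k+1}$. The function $(x,y)\mapsto\log(e^x+e^y)$ is convex and increasing, so Jensen's inequality gives (5.10) for $k$.

If $n\ge2^{J+2}$, Gaussian integration by parts and (5.10) with $k=1$ yield

$$E\Big(\sum_{t=1}^nY_t\sum_{s=1}^ne_s\Big)=\sum_{t=1}^nED_t^{(1)}\ge\frac n2e^{\ell_1}.$$

Since $2\ell_1\ge e^{-5}\sum_{k\le J}b_k$, (5.6) follows from the Schwarz inequality. $\square$

**Proof of Theorem 2.** Since (I) fails, we can choose $n_1<n_2<\cdots$ such that $J_i=\lfloor\log_2n_i\rfloor-2$ satisfies

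$$J_i\ge16^i,\qquad\log(1/a_{n_i})\le4^{-i}J_i^{1/2}.$$

Put

$$b_k=\sum_{i\ge1}2^{-i}J_i^{-1/2}1\{k\le J_i\}.$$

By Minkowski's inequality, $\sum b_k^2\le1$. Let $\{Y_t\}$ be given by Lemma 5.1, and put $T_n=Y_1+\dots+Y_n$. Then $ET_n^2\to\infty$. For $n=n_i$,

$$\frac{a_n}nET_n^2\ge\frac14\exp\{(e^{-5}2^{-i}-4^{-i})J_i^{1/2}\}\to\infty.\tag{5.11}$$

We now use Ibragimov's theorem (Ibragimov and Linnik (1971), Theorem 18.5.1): for a centered, strictly stationary $\phi$-mixing sequence with a finite moment of order $2+\delta$ and $ET_n^2\to\infty$, the ratio $T_n/\|T_n\|_2$ tends in law to $N(0,1)$. Together with (5.11), it shows that

$$(a_n/n)^{1/2}|T_n|\to\infty\quad\text{in probability along }\{n_i\}.\tag{5.12}$$

Let $\{X_t\}$ be independent uniform variables, independent of $\{Y_t\}$. The pairs $(X_t,Y_t)$ have the same $\phi$-mixing coefficients as $\{Y_t\}$, and $\bar m_n\equiv0$.

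Fix $x_0\in(0,1)$. The weights in (1.1) are

$$w_i=K\big((nF_n(x_0)-r_i)/N\big),$$

where $r_i$ is the rank of $X_i$. They satisfy $\sum w_i^2\le cN$. With probability tending to one, $N<nF_n(x_0)<n-N$, and on this event

$$N^{-1}\sum_iw_i=N^{-1}\sum_{l\in\mathbb Z}K(l/N)=\int K(t)\,dt+o(1).$$

The ranks form a uniform random permutation, independent of $F_n(x_0)$ and $\{Y_t\}$. So, given $F_n(x_0)$ and $\{Y_t\}$, the sum $\sum Y_iw_i$ has mean $n^{-1}T_n\sum w_i$ and variance at most

$$(n-1)^{-1}\sum_iY_i^2\sum_iw_i^2=O_P(N).$$

Therefore

$$N^{1/2}m_n(x_0)=(a_n/n)^{1/2}T_n\Big\{\int K(t)\,dt+o_P(1)\Big\}+O_P(1).$$

Since $\int K\ne0$, assertion (ii) follows from (5.12). $\square$

**Proof of Corollary.** For large $n$ we have $a_n\le n^{-1/5}$, so (I) holds. After the reduction in Section 3, Taylor's formula gives

$$\bar m_n(x_0)-m(x_0)=\int\{m(x_0-a_nt)-m(x_0)\}K(t)\,dt=O(a_n^2).$$

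This is $o((na_n)^{-1/2})$, so (2.5) follows from (2.4). $\square$
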